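# A SHARP BOUND, VALID FOR EVERY POPULATION, ON THE LIMITING VARIANCE OF LINEAR SPECTRAL STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$, where $X_n$ is $n\times N$ with i.i.d. entries having the first, second and fourth moments of a standard real or complex Gaussian variable, $n/N\to c\in(0,\infty)$, and $T_n$ is nonrandom and bounded, with limiting spectral distribution $H\ne\delta_0$. Linear spectral statistics of $B_n$ have Gaussian limits whose variance depends on $(c,H)$. We compare this variance with that of a white population whose limiting spectrum has the same extreme edges. For monotone test functions the white variance is the largest. For general test functions it can be exceeded, but only by a factor less than $4/3$. This constant is best possible for every $c$, and for finitely supported $H$ it is approached exactly when the limiting density has a cusp. We also show that, up to absolute constants, the variance is a sum of white variances after an explicit change of variable. Finally, when $H$ has no atom at zero, the limiting covariance determines $(c,H)$ up to an explicit duality, and so does the limiting mean in the real case.

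*AMS 2020 subject classifications.* Primary 60B20; secondary 30C35, 31A15, 62H10.

*Key words and phrases.* Linear spectral statistics, sample covariance matrix, Dirichlet integral, Stieltjes transform, cusp.

## 1. Introduction.

Many procedures for high-dimensional data are calibrated by the limiting variance of a sum $\sum f(\lambda_i)$ over the eigenvalues of a sample covariance matrix. When the population covariance is a multiple of the identity, this variance has a simple form, which depends only on the interval filled by the sample eigenvalues. For other populations it is a double integral of an implicitly defined function, and its size is hard to foresee. One would like to know how far it can rise above the simple formula.

An example shows that it can rise. Take real Gaussian data whose ratio of dimension to sample size tends to $5/9$. Let nine tenths of the population eigenvalues equal $1$ and the rest equal $3$. The sample eigenvalues fill the interval with end points $8/3\pm3\sqrt3/2$. A white population, with a suitable scale and ratio, fills the same interval. The limiting variances are as follows (see Section 5).

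| Statistic | Two-point population | White population |
|---|---|---|
| $\sum\lambda_i$ | $2$ | $27/8$ |
| $\sum(\lambda_i-8/3)^2$ | $12$ | $729/64\approx11.39$ |

A spectrum may consist of arbitrarily many fluctuating clusters, so it is not evident that the ratio of the two columns is bounded over all populations and test functions. We will show that its supremum is $4/3$.

The matrices considered are
$$B_n=\frac1NT_n^{1/2}X_nX_n^*T_n^{1/2}.$$
Here $X_n$ is $n\times N$ with i.i.d. standardized entries whose law does not depend on $n$, and $c_n=n/N\to c\in(0,\infty)$. The matrix $T_n$ is nonrandom, nonnegative definite and bounded in norm, and its spectral distribution $H_n$ converges to $H$. The spectral distribution $F^{B_n}$ then converges almost surely to a law $F^{c,H}$ [Marčenko and Pastur (1967), Silverstein (1995)]. For $z$ in the upper half-plane $\mathbb C^+$, the Stieltjes transform $\underline m(z)$ of $(1-c)\delta_0+cF^{c,H}$ satisfies
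$$z=-\frac1{\underline m}+c\int\frac{t}{1+t\underline m}\,dH(t).\tag{1.1}$$
It has a boundary value $\underline m(x)$ at each real $x\neq0$, and $F^{c,H}$ has density $\Im\underline m(x)/(c\pi)$ on $(0,\infty)$ [Silverstein and Choi (1995)]. Let
$$S=\{x>0:\Im\underline m(x)>0\}.$$
This is a bounded open set, and we denote its components by $I_j=(a_j,b_j)$.

Put $G_n=n[F^{B_n}-F^{c_n,H_n}]$. Suppose that $X_n$ and $T_n$ are real and $\mathsf EX_{11}^4=3$. Bai and Silverstein (2004) proved that, for test functions analytic on $\mathbb R$ (less is needed), the variables $\int f\,dG_n$ converge jointly to Gaussian variables $X_f$ with means
$$\mathsf EX_f=\frac1{4\pi i}\oint f(z)\frac d{dz}\log\Big(1-c\int\frac{t^2\underline m(z)^2\,dH(t)}{(1+t\underline m(z))^2}\Big)dz\tag{1.2}$$
and covariances
$$V(f,g)=-\frac1{2\pi^2}\oint\!\!\oint\frac{f(z_1)g(z_2)\,\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}\,dz_1\,dz_2 .\tag{1.3}$$
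The contours are disjoint, positively oriented, and enclose the support of $F^{c,H}$. In the complex case $\mathsf EX_{11}^2=0$, $\mathsf E|X_{11}|^4=2$, the mean is zero and the covariance is halved, so all comparisons below apply to that case too.

Our starting point is a second formula in the same paper, numbered (1.17) there:
$$V(f,g)=\frac1{\pi^2}\iint f'(x)g'(y)k(x,y)\,dx\,dy,\qquad k(x,y)=\ln\left|\frac{\underline m(x)-\overline{\underline m(y)}}{\underline m(x)-\underline m(y)}\right|.\tag{1.4}$$
The kernel vanishes off $S\times S$. We use (1.4) to define $V$ for continuously differentiable functions, and write $V(f)=V(f,f)$.

Call the pair $(c,H)$ *white* if $H$ has only one support point in $(0,\infty)$. In that case $S$ is an interval $(a,b)$, and every interval with $0\le a<b$ arises in this way. Write
$$x=\tfrac{a+b}2+\tfrac{b-a}2\cos\theta,\qquad y=\tfrac{a+b}2+\tfrac{b-a}2\cos\phi,\qquad f(x)=\sum_{l\ge0}f_l\cos l\theta .$$
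The white kernel and variance are
$$k_0(x,y)=\ln\left|\frac{e^{i\theta}-e^{-i\phi}}{e^{i\theta}-e^{i\phi}}\right|,\qquad V_0(f)=\frac12\sum_{l\ge1}lf_l^2 .\tag{1.5}$$
Finally, a *cusp* is a common end point of two components of $S$. The main result is the following.

**THEOREM 1.1.** *Assume:*

(a) *$c\in(0,\infty)$, and $H\neq\delta_0$ is a distribution on $[0,\infty)$ with bounded support;*

(b) *$[a,b]$ is the smallest closed interval containing $S$, and $k_0$, $V_0$ refer to this interval.*

*Let $f,g$ be real, nonconstant and continuously differentiable on $[a,b]$. Then:*

(i) *$0\le k\le k_0$. If $f$ and $g$ are nondecreasing, then $0\le V(f,g)\le V_0(f,g)$, with equality on the right if and only if $(c,H)$ is white.*

(ii) *Without any monotonicity assumption,*
$$V(f)<\tfrac43\,V_0(f).$$

(iii) *If $H$ has finite support, then $\sup_fV(f)/V_0(f)=4/3$ if and only if there is a cusp. In that case the supremum is approached by functions analytic on $\mathbb R$. For every $c$ there is a two-point $H$ with a cusp.*

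Formula (1.18) of Bai and Silverstein (2004) gives $|\mathsf EX_f|\le\frac14\int_a^b|f'|$. Under the hypotheses of their theorem in the real case, part (ii) therefore yields, for $t>0$,
$$\limsup_n\mathsf P\left(\Big|\int f\,dG_n\Big|>\frac14\int_a^b|f'|+t\sqrt{\tfrac43V_0(f)}\right)\le\mathsf P\big(|N(0,1)|>t\big).$$
The population enters this threshold only through $a$ and $b$.

There is no reverse inequality in Theorem 1.1, since $V(f)=0$ when $f$ is constant on each $I_j$. A two-sided comparison does hold after a change of variable. Choose $x_j\in I_j$ and put
$$s_j(x)=\int_{x_j}^x\frac{|\underline m'(y)|}{\Im\underline m(y)}\,dy,\qquad x\in I_j,$$
$$W(f)=\frac1{\pi^2}\sum_j\iint_{I_j\times I_j}f'(x)f'(y)\ln\coth\frac{|s_j(x)-s_j(y)|}2\,dx\,dy .$$
Each $s_j$ maps $I_j$ onto $\mathbb R$, and $W=V$ for a white pair. Thus $W$ is the variance obtained by placing an independent white spectrum on each $I_j$ and matching the coordinates $s_j$.

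**THEOREM 1.2.** *Under* (a) *and* (b), *every real $f\in C^1[a,b]$ satisfies*
$$\tfrac2{15}\,W(f)\le V(f)\le10\,W(f).$$
*If $f$ is monotone, then $W(f)\le V(f)$.*

The constants $2/15$ and $10$ are not claimed to be sharp. The point is that they do not depend on the number of components, on the gaps between them, or on the regularity of $H$.

The last theorem identifies the populations that have the same fluctuations. Since (1.1) involves only the restriction of $cH$ to $(0,\infty)$, it is natural to exclude an atom at zero.

**THEOREM 1.3.** *Let $(c,H)$ and $(c^*,H^*)$ be distinct pairs satisfying* (a), *with no atom at zero. The following are equivalent:*

(i) *the covariances* (1.3) *agree on all polynomials;*

(ii) *the means* (1.2) *agree on all polynomials;*

(iii) *there is $\gamma\ne0$ such that $H$ is carried by $(\gamma,\infty)$,*
$$c\int\frac t{t-\gamma}\,dH(t)=1,\tag{1.6}$$
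*and $c^*H^*$ is the image of $ct^2(t-\gamma)^{-2}dH(t)$ under $t\mapsto t-\gamma$.*

*A pair has at most one such partner. It has one if $c>1$, or if $c<1$ and $H$ has finite support, and it has none if $c=1$. Unless the partners are white, their limiting densities are not proportional.*

For white pairs this duality is the transposition $c\mapsto1/c$. For other pairs it is not visible in the limiting law. For instance,
$$c=\tfrac85,\quad H=\tfrac12\delta_1+\tfrac12\delta_3\qquad\text{and}\qquad c^*=\tfrac{13}{20},\quad H^*=\tfrac4{13}\delta_2+\tfrac9{13}\delta_4$$
have different limiting densities but the same Gaussian limit; here $\gamma=-1$.

All three theorems concern the limits (1.2)–(1.4). Nothing is asserted for fixed $n$, or about the additional terms produced by a non-Gaussian fourth moment.

The white variance goes back to Jonsson (1982). For the form (1.5), see Kusalik, Mingo and Speicher (2007) and Lytova and Pastur (2009). Johansson (1998) found the same expression for invariant ensembles supported on one interval, whatever the potential. Theorem 1.1 measures the failure of this independence for sample covariance matrices. Work on general $H$ has relaxed the moment and smoothness assumptions [Pan and Zhou (2008), Najim and Yao (2016)] and has used the kernel $k$ to construct optimal tests [Dobriban (2017)]. The link with the Gaussian free field is known in the white case [Dumitriu and Paquette (2018)]. Cusps of $F^{c,H}$ were studied by Hachem, Hardy and Najim (2016), and Riabov (2023) computed mesoscopic variances near cusps of Wigner-type matrices. We know of no earlier extremal result over all $H$.

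Several ideas in the proofs are classical. Comparing the Dirichlet integrals on the two sides of a curve by means of a reflection goes back to Ahlfors (1952). The univalence of Stieltjes transforms in a half-plane is due to Thale (1956). Grunsky's inequalities [see Pommerenke (1975)] would give the constant $2$ in place of $4/3$. The improvement uses the behavior of the right-hand side of (1.1) at points that are *not* values of $\underline m$.

We start the proof by changing variables. Put $\omega=-1/\underline m$, $d\sigma(t)=ct^2\,dH(t)$ and $\mu=c\int t\,dH(t)$. Then (1.1) reads $z=Z(\omega(z))$, where
$$Z(w)=w+\mu+\int\frac{d\sigma(t)}{w-t}.$$
We have
$$\Im Z(w)=(1-J(w))\Im w,\qquad J(w)=\int\frac{d\sigma(t)}{|w-t|^2}.$$
Split $\mathbb C^+$ into
$$\Omega_+=\{J<1\},\qquad\Gamma=\{J=1\},\qquad\Omega_-=\{J>1\},$$
on which $\Im Z$ is positive, zero and negative, respectively.

Biane (1997) proved the following facts. There is a continuous function $v\ge0$ on $\mathbb R$, positive exactly where $J(u)>1$, such that $\Omega_+=\{u+iy:y>v(u)\}$. The function $Z$ maps $\Omega_+$ conformally onto $\mathbb C^+$, and extends to a homeomorphism of the closures.

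The inverse of this map is $\omega$. Hence $\omega$ maps $S$ onto $\Gamma$, with increasing real part. Each $I_j$ corresponds to an arc $\Gamma_j$ of the graph of $v$, and to the Jordan domain $\Omega_j$ between $\Gamma_j$ and the real axis. The $\Omega_j$ are the components of $\Omega_-$, and a compact subset of $\mathbb C^+$ meets only finitely many of their closures. On $\Gamma$ we have
$$\frac{\partial J}{\partial y}<0,\qquad|Z'|\le2,\qquad\Re Z'=2\int\Big(\Im\frac1{w-t}\Big)^2d\sigma(t)>0 .$$
So the arcs are analytic, and $\omega$ is analytic on $S$ with $|\omega'|\ge1/2$.

The Green function of $\mathbb C^+$,
$$\mathcal G(w,w')=\ln\left|\frac{w-\bar w'}{w-w'}\right|,$$
is invariant under $w\mapsto-1/w$. Therefore
$$k(x,y)=\mathcal G(\omega(x),\omega(y)),\qquad x,y\in S.\tag{1.7}$$

Write $\mathcal E(\Phi,A)=\int_A|\nabla\Phi|^2$ for the Dirichlet integral, which is conformally invariant. A real function is *admissible on* $\Omega_\pm$ if it is $C^1$ there, is continuous on $\Omega_\pm\cup\Gamma$, and has finite Dirichlet integral. Let $U$ be the union of the open upper half-discs with diameters $I_j$. The proof rests on two lemmas.

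**LEMMA 1.1.** *For $f\in C^1[a,b]$,*
$$V(f)=\frac2\pi\min\big\{\mathcal E(\Phi_+,\Omega_+)+\mathcal E(\Phi_-,\Omega_-)\big\},$$
*where $\Phi_\pm$ range over admissible functions on $\Omega_\pm$ with $\Phi_+-\Phi_-=f\circ Z$ on $\Gamma$.*

**LEMMA 1.2.** *If $\Phi$ is admissible on $\Omega_+$, there is an admissible $\widetilde\Phi$ on $\Omega_-$ that agrees with $\Phi$ on $\Gamma$ and satisfies*
$$\mathcal E(\widetilde\Phi,\Omega_-)\le2\,\mathcal E(\Phi,\omega(U)).$$

Theorem 1.1(ii) follows quickly. For $z\in\mathbb C^+$, define $\zeta$ by $|\zeta|<1$ and $z=\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1})$, and set
$$F(z)=\Re\sum_lf_l\zeta^l .$$
This function is harmonic and nonconstant, and has continuous boundary values $f$ on $[a,b]$. As $\zeta$ ranges over a half-disc,
$$\mathcal E(F,\mathbb C^+)=\frac\pi2\sum_l lf_l^2=\pi V_0(f).$$
Apply Lemma 1.2 to $\Phi=F\circ Z$, and use $\Phi_+=\frac23\Phi$ and $\Phi_-=-\frac13\widetilde\Phi$ in Lemma 1.1. This gives
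$$V(f)\le\frac2\pi\Big(\frac49\,\mathcal E(F,\mathbb C^+)+\frac29\,\mathcal E(F,U)\Big)<\frac4{3\pi}\,\mathcal E(F,\mathbb C^+)=\frac43V_0(f).\tag{1.8}$$
The second inequality is strict because a nonconstant harmonic function cannot be constant on an open set outside $U$.

Section 2 proves Theorem 1.1(i) and Lemma 1.1. Section 3 proves Lemma 1.2, with an improvement when there is no cusp. Theorem 1.2 is proved in Section 4. Section 5 contains the calculation at a cusp, the opening example and the proof of Theorem 1.3.

## 2. The variance as a Dirichlet integral.

We need one standard fact from potential theory.

**LEMMA 2.1** [see Landkof (1972)]. *Let $\rho$ be a finite signed measure on $\mathbb C^+$ with $\iint\mathcal G\,d|\rho|\,d|\rho|<\infty$, and let $\Psi=\int\mathcal G(\cdot,w')\,d\rho(w')$. Then*
$$\iint\mathcal G\,d\rho\,d\rho=\frac1{2\pi}\mathcal E(\Psi,\mathbb C^+)=2\pi\sup_\varphi\frac{(\int\varphi\,d\rho)^2}{\mathcal E(\varphi,\mathbb C^+)},$$
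*where $\varphi$ ranges over nonzero smooth functions with compact support in $\mathbb C^+$.*

**PROOF OF THEOREM 1.1(i).** Let $r=(b-a)/4$. The function
$$Z_0(w)=\frac{a+b}2+w+\frac{r^2}w$$
maps $\mathbb C^+$ conformally onto the slit plane $(\mathbb C\setminus\mathbb R)\cup(a,b)$. It sends $re^{i\theta}$ to $\frac{a+b}2+\frac{b-a}2\cos\theta$, so that
$$k_0(x,y)=\mathcal G(Z_0^{-1}(x),Z_0^{-1}(y)).$$

In $\mathbb C^+$, the function $Z$ is real only on $\Gamma$, where its values lie in $S\subset(a,b)$. Thus $h=Z_0^{-1}\circ Z$ is a holomorphic map of $\mathbb C^+$ into itself, and $h(\omega(x))=Z_0^{-1}(x)$ for $x\in S$. By the Schwarz–Pick lemma, $\mathcal G(w,w')\le\mathcal G(h(w),h(w'))$. With (1.7), this gives $k\le k_0$.

Suppose equality holds at distinct $x,y\in(a,b)$. Then $x,y\in S$, since $k_0>0$, and $h$ is a Möbius transformation. So $Z=Z_0\circ h$ is rational of degree two, which forces $\sigma$ to be a point mass. For a nonwhite pair we therefore have $k<k_0$ everywhere off the diagonal of $(a,b)^2$. For a white pair, $Z$ is a translate of $Z_0$ in the variable $w$, and $k=k_0$. The statements about $V(f,g)$ now follow from (1.4). $\square$

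**PROOF OF LEMMA 1.1.** Let $\rho$ be the image under $\omega$ of the measure $f'(x)\,dx$ on $S$. Since $k\le k_0$ and $k_0$ is integrable, Lemma 2.1 applies, and
$$\pi^2V(f)=\iint\mathcal G\,d\rho\,d\rho.$$

Let $\Phi_\pm$ be as in the statement, and let $\varphi$ be as in Lemma 2.1. Orient $\Gamma$ from left to right. Integration by parts along $\Gamma$ and Stokes' formula give
$$-\int\varphi\,d\rho=\int_\Gamma(\Phi_+-\Phi_-)\,d\varphi=\int_{\Omega_+}d\Phi_+\wedge d\varphi+\int_{\Omega_-}d\Phi_-\wedge d\varphi .$$
To justify the last step, apply Stokes' formula on $\{y>v(u)+\varepsilon\}$ and on $\{0<y<v(u)-\varepsilon\}$, and let $\varepsilon\downarrow0$. Only finitely many smooth arcs meet the support of $\varphi$. By the Cauchy–Schwarz inequality,
$$\Big(\int\varphi\,d\rho\Big)^2\le\big[\mathcal E(\Phi_+,\Omega_+)+\mathcal E(\Phi_-,\Omega_-)\big]\,\mathcal E(\varphi,\mathbb C^+).$$
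Lemma 2.1 now shows that $V(f)$ is at most the claimed minimum.

For equality, let $A_+$ be the branch of the argument with values in $(-\pi/2,3\pi/2)$, and let $A_-$ be the branch with values in $(-3\pi/2,\pi/2)$. Define
$$\Phi_\pm(w)=\frac1{2\pi}\int\big[\arg(w-\bar w')-A_\pm(w-w')\big]\,d\rho(w'),\qquad w\in\Omega_\pm\cup\Gamma,$$
where the first argument lies in $(0,\pi)$. No point of $\Omega_+$ lies directly below a point of $\Gamma$, and no point of $\Omega_-$ lies directly above one. Hence $2\pi\Phi_\pm$ is a harmonic conjugate of $\Psi$ in $\Omega_\pm$. The integrands are bounded and $\rho$ has no atoms, so $\Phi_\pm$ is continuous up to $\Gamma$. By Lemma 2.1,
$$\mathcal E(\Phi_+,\Omega_+)+\mathcal E(\Phi_-,\Omega_-)=\frac1{4\pi^2}\mathcal E(\Psi,\mathbb C^+)=\frac\pi2V(f).$$

The difference $A_+-A_-$ equals $2\pi$ in the left half-plane and $0$ in the right. So for $x\in I_j$,
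$$(\Phi_+-\Phi_-)(\omega(x))=-\int_{S\cap(x,\infty)}f'(y)\,dy=f(x)+C_j,$$
with $C_j$ constant. Adding $C_j$ to $\Phi_-$ on $\Omega_j\cup\Gamma_j$ gives a minimizing pair. $\square$

## 3. Extension across $\Gamma$.

On $\Omega_-$ the function $Z$ takes values in the lower half-plane, but it may cover that half-plane arbitrarily many times. We will show that it is injective on one half of each $\Omega_j$, in the conformal sense, and that the images of these halves are disjoint. Let
$$\Sigma_\vartheta=\{\zeta:0<\arg\zeta<\vartheta\}.$$

**LEMMA 3.1.** *Let $P:\mathbb C^+\to\mathbb C^+$ be holomorphic, with continuous positive boundary values on $(0,\infty)$. Then $P$ is increasing on $(0,\infty)$, and $P(\Sigma_\vartheta)\subset\Sigma_\vartheta$ for $0<\vartheta<\pi$. On the closure of $\Sigma_{\pi/2}$ with the origin removed, $P$ is injective and $P'\ne0$.*

**PROOF.** Such a function is a complete Bernstein function [Schilling, Song and Vondraček (2012), Theorem 6.2]. That is,
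$$P(\zeta)=A+B\zeta+\int_{(0,\infty)}\frac\zeta{\zeta+s}\,d\tau(s),$$
with $A,B\ge0$ and a positive measure $\tau$ satisfying $\int(1+s)^{-1}d\tau<\infty$. Every term has argument in $[0,\arg\zeta]$, which proves the inclusion. Moreover,
$$\frac{P(\zeta)-P(\zeta')}{\zeta-\zeta'}=B+\int\frac{s\,d\tau(s)}{(\zeta+s)(\zeta'+s)},$$
where the left-hand side means $P'(\zeta)$ if $\zeta=\zeta'$. Let $\zeta,\zeta'$ be nonzero points of the closed first quadrant. If both are real, or if $\tau=0$, the right-hand side is positive, because $P$ is not constant. Otherwise $(\zeta+s)(\zeta'+s)\in\mathbb C^+$ for all $s>0$, and the right-hand side has negative imaginary part. $\square$

**PROOF OF LEMMA 1.2.** Let $\Omega_j^*$ and $\Gamma_j^*$ be the mirror images of $\Omega_j$ and $\Gamma_j$ in the real axis. Since $Z(\bar w)=\overline{Z(w)}$, the function $Z$ maps $\Omega_j^*$ into $\mathbb C^+$ and $\Gamma_j^*$ onto $I_j$. By Carathéodory's theorem there is a conformal map $\psi_j$ of $\mathbb C^+$ onto $\Omega_j^*$ that takes $(0,\infty)$ onto $\Gamma_j^*$. Put
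$$M_j(z)=\frac{z-a_j}{b_j-z},\qquad P_j=M_j\circ Z\circ\psi_j,\qquad U_j^\vartheta=M_j^{-1}(\Sigma_\vartheta).$$
Each $P_j$ satisfies the hypotheses of Lemma 3.1. Consider the following condition on $\vartheta\in[\pi/2,\pi)$:
$$\text{each }P_j\text{ is injective on }\Sigma_\vartheta,\text{ and the sets }U_j^\vartheta\text{ are disjoint.}\tag{3.1}$$
It holds for $\vartheta=\pi/2$. Indeed, the injectivity is given by Lemma 3.1, and $U_j^{\pi/2}$ is the half-disc with diameter $I_j$.

Assume (3.1), and define
$$\Phi_j=\Phi\circ\omega\circ M_j^{-1}\circ P_j\qquad\text{on }\Sigma_\vartheta\cup(0,\infty).$$
Since $P_j$ maps $\Sigma_\vartheta$ injectively into itself,
$$\mathcal E(\Phi_j,\Sigma_\vartheta)\le\mathcal E(\Phi,\omega(U_j^\vartheta)).$$
Now open the sector to a half-plane by setting
$$\widehat\Phi_j(re^{i\alpha})=\Phi_j(re^{i\alpha\vartheta/\pi}),\qquad0\le\alpha<\pi .$$
This multiplies the radial part of the Dirichlet integral by $\pi/\vartheta$, and the angular part by $\vartheta/\pi$.

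Finally, put $\widetilde\Phi(w)=\widehat\Phi_j(\psi_j^{-1}(\bar w))$ for $w\in\Omega_j\cup\Gamma_j$. On $\Gamma_j$ we have $\omega(Z(\bar w))=w$, so $\widetilde\Phi=\Phi$ there. Summing over $j$ gives
$$\mathcal E(\widetilde\Phi,\Omega_-)\le\frac\pi\vartheta\,\mathcal E\Big(\Phi,\omega\Big(\bigcup_jU_j^\vartheta\Big)\Big).\tag{3.2}$$
The case $\vartheta=\pi/2$ is the lemma. $\square$

We now turn to Theorem 1.1(iii). Suppose $H$ has finite support, so that $Z$ is rational. On the real axis $Z'=1-J$. The function $J$ is strictly monotone outside the extreme atoms of $\sigma$, and $J''>0$ between consecutive atoms. The end points of the arcs $\Gamma_j$ are the real solutions $u$ of $J(u)=1$, and they are of two kinds.

1. If $J'(u)\ne0$, then $u$ is a simple zero of $Z'$ and belongs to one arc only.
2. If $J'(u)=0$, then two arcs meet at $u$. The point $Z(u)$ is a cusp, and
$$Z'(u)=Z''(u)=0,\qquad Z'''(u)<0.\tag{3.3}$$

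**LEMMA 3.2.** *If $H$ has finite support and there is no cusp, then $\sup_fV(f)/V_0(f)<4/3$.*

**PROOF.** We show that (3.1) holds for some $\vartheta>\pi/2$. There are finitely many $I_j$, and their closures are disjoint. So the sets $U_j^\vartheta$ are disjoint when $\vartheta$ is close to $\pi/2$.

Near a simple real zero of $Z'$, the set where $Z$ is real consists of the real axis and an analytic arc orthogonal to it. Hence the closure of $\Gamma_j\cup\Gamma_j^*$ is an analytic Jordan curve. The function $\xi\mapsto\psi_j(\xi^2)$ maps the first quadrant onto $\Omega_j^*$, and takes the positive imaginary axis to the real boundary segment of $\Omega_j^*$. By reflection, it maps $\mathbb C^+$ conformally onto the interior of the Jordan curve. It therefore continues conformally across $\mathbb R\cup\{\infty\}$.

It follows that $P_j(\xi^2)$ has a double zero at $0$ and a double pole at $\infty$. By this and Lemma 3.1, $R_j(\xi)=P_j(\xi^2)^{1/2}$ is injective on the closure of $\Sigma_{\pi/4}$ in the Riemann sphere, and is locally conformal at each point of that compact set. So $R_j$ is injective on a neighborhood of the set, and this neighborhood contains $\Sigma_{\vartheta/2}$ for some $\vartheta>\pi/2$. Since $R_j(\Sigma_{\vartheta/2})\subset\Sigma_{\vartheta/2}$, the function $P_j$ is injective on $\Sigma_\vartheta$.

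Thus (3.2) holds with $K=\pi/\vartheta<2$. Repeat (1.8) with $\Phi_+=K\Phi/(K+1)$ and $\Phi_-=-\widetilde\Phi/(K+1)$. The result is
$$V(f)\le\frac{2K}{K+1}V_0(f),$$
and $2K/(K+1)<4/3$. $\square$

## 4. Curvature of $\Gamma$ and the two-sided bound.

In this section $\mathbb C^+$ carries the hyperbolic metric $|dw|/\Im w$, with distance $d$. We have $\mathcal G=\ln\coth(d/2)$, and $s_j$ is arc length along $\Gamma_j$. Both ends of $\Gamma_j$ approach the real axis, so $s_j$ takes all real values.

Distance is at most arc length. Hence
$$k(x,y)\ge\ln\coth\frac{|s_j(x)-s_j(y)|}2,\qquad x,y\in I_j .$$
Together with $0\le k\le k_0$, this shows that $W(f)$ converges absolutely, and that $W(f)\le V(f)$ for monotone $f$. For a white pair $\Gamma$ is a geodesic, so $W=V$.

For the general inequality, define
$$\mathcal E_-(f)=\inf\{\mathcal E(\Phi,\Omega_-):\Phi\text{ admissible on }\Omega_-,\ \Phi=f\circ Z\text{ on }\Gamma\}.$$
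We claim that
$$\frac2{3\pi}\,\mathcal E_-(f)\le V(f)\le\frac2\pi\,\mathcal E_-(f).\tag{4.1}$$
The upper bound is Lemma 1.1 with $\Phi_+=0$. For the lower bound, take a minimizing pair in Lemma 1.1, with Dirichlet integrals $e_+$ and $e_-$, and extend $\Phi_+$ by Lemma 1.2. Then $\widetilde\Phi_+-\Phi_-$ equals $f\circ Z$ on $\Gamma$, so
$$\mathcal E_-(f)\le\big(\sqrt{2e_+}+\sqrt{e_-}\big)^2\le3(e_++e_-)=\frac{3\pi}2V(f).$$

It remains to compare $\mathcal E_-$ with $W$. The convexity in the next lemma has a known analogue for nonlinear resolvents in the disc [Elin, Shoikhet and Sugawa (2020)].

**LEMMA 4.1.** *The set $\Omega_+\cup\Gamma$ is hyperbolically convex, and the geodesic curvature $\kappa$ of $\Gamma$ satisfies $0\le\kappa\le4$. If $\kappa$ vanishes at some point, then $(c,H)$ is white.*

**PROOF.** In the coordinates $(u,p)=(\Re w,|w|^2)$, geodesics are straight lines, and
$$N_t=|w-t|^2=p-2tu+t^2$$
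is affine. So $J=\int N_t^{-1}d\sigma(t)$ is convex in these coordinates, and $\{J\le1\}$ is convex.

Fix $w\in\Gamma$. Put $y=\Im w$ and $\beta=\beta(t)=\arg(w-t)$, and let $e^{i\delta}$ be a Euclidean unit tangent to $\Gamma$ at $w$. The curvature is the second derivative of $J$ along the unit speed geodesic tangent to $\Gamma$, divided by the hyperbolic length of the gradient of $J$. The first derivative vanishes at $w$. We may therefore compute the second derivative with an affine parameter in $(u,p)$ that has unit speed at $w$.

With this parameter $N_t'=2y|w-t|\cos(\beta-\delta)$. Using $y=|w-t|\sin\beta$, we obtain
$$J''=2\int\frac{N_t'^2}{N_t^3}\,d\sigma=8y\int\frac{\sin\beta\,\cos^2(\beta-\delta)}{|w-t|^3}\,d\sigma .$$
The gradient has hyperbolic length $2y\,|\int e^{i\beta}|w-t|^{-3}d\sigma|$. Hence
$$\kappa=4\,\frac{\int\sin\beta\,\cos^2(\beta-\delta)\,|w-t|^{-3}\,d\sigma}{\big|\int e^{i\beta}|w-t|^{-3}\,d\sigma\big|}.$$
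Since $\sin\beta>0$, the numerator of the fraction is nonnegative and at most the imaginary part of the integral in the denominator. So $0\le\kappa\le4$. The numerator vanishes only if $\beta(t)$ is constant $\sigma$-almost everywhere, that is, only if $\sigma$ is a point mass. $\square$

By convexity, each point of $\Omega_j$ lies on exactly one geodesic ray leaving $\Gamma_j$ orthogonally. Let $s\in\mathbb R$ be the arc length coordinate of the foot of this ray, and let $r>0$ be the distance along it. In these coordinates the metric is
$$dr^2+(\cosh r+\kappa(s)\sinh r)^2ds^2 .$$
Put $\alpha=\int_0^r dr'/\cosh r'$, which ranges over $(0,\pi/2)$. Then
$$\mathcal E(\Phi,\Omega_j)=\int_{\mathbb R}\int_0^{\pi/2}\big(q\,\Phi_\alpha^2+q^{-1}\Phi_s^2\big)\,d\alpha\,ds,\qquad q=1+\kappa(s)\tanh r\in[1,5].\tag{4.2}$$

Let $h=f\circ s_j^{-1}$. Its derivative is integrable, and it is bounded because $|\omega'|\ge1/2$. Consider functions on the strip $\mathbb R\times(0,\pi/2)$ that equal $h$ on the lower edge. The Euclidean Dirichlet integral is minimized by the harmonic one whose normal derivative vanishes on the upper edge. Taking Fourier transforms in $s$, the minimum is
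$$\frac1{2\pi}\int|\widehat{h'}(\xi)|^2\,\frac{\tanh(\pi\xi/2)}\xi\,d\xi=\frac1\pi\iint h'(s)h'(s')\ln\coth\frac{|s-s'|}2\,ds\,ds' .$$
Here we used that $\ln\coth(|s|/2)$ has Fourier transform $\pi\tanh(\pi\xi/2)/\xi$.

Summing over $j$ and using (4.2) gives
$$\frac\pi5\,W(f)\le\mathcal E_-(f)\le5\pi\,W(f).$$
With (4.1), this proves Theorem 1.2. $\square$

## 5. Explicit calculations.

Extend $\omega$ to the lower half-plane by conjugation. Choose $R$ so large that, off $[-R,R]$, the function $\omega$ is analytic and $J(\omega(z))<1$. At infinity, $\omega(z)=z-\mu+O(1/z)$. The function
$$\Lambda(z_1,z_2)=\log\frac{\omega(z_1)-\omega(z_2)}{z_1-z_2}=-\log\Big(1-\int\frac{d\sigma(t)}{(\omega(z_1)-t)(\omega(z_2)-t)}\Big)$$
is then analytic off $[-R,R]$ in each variable, and it vanishes when either variable is infinite.

The integrand of (1.3) is unchanged when $\underline m$ is replaced by $\omega$. Subtracting $f(z_1)g(z_2)/(z_1-z_2)^2$ from it does not change the integral. Two integrations by parts therefore give
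$$V(f,g)=\frac2{(2\pi i)^2}\oint\!\!\oint f'(z_1)g'(z_2)\Lambda(z_1,z_2)\,dz_1\,dz_2,\tag{5.1}$$
with contours around $[-R,R]$.

**Completion of the proof of Theorem 1.1(iii).** For $z\in\mathbb C^+$ let $f_z(x)=\ln|x-z|$. This function is analytic on $\mathbb R$, and $2f_z'(x)=(x-z)^{-1}+(x-\bar z)^{-1}$. Evaluating (5.1) by the residues outside the contours gives
$$V(f_z)=\Re\Lambda(z,z)+\Lambda(z,\bar z)=\ln|\omega'(z)|+\ln\frac{\Im\omega(z)}{\Im z}.\tag{5.2}$$

Let $H$ have finite support, let $x_0=Z(u_0)$ be a cusp, and take $z=x_0+i\varepsilon$. By (3.3),
$$Z(w)=x_0-C(w-u_0)^3+O(|w-u_0|^4),\qquad C>0 .$$
Of the three solutions of $Z(w)=z$ near $u_0$, only one lies in $\mathbb C^+$. So $\omega(z)-u_0\sim i(\varepsilon/C)^{1/3}$, and $|\omega'(z)|$ has exact order $\varepsilon^{-2/3}$. Thus (5.2) gives
$$V(f_z)=\tfrac43\ln(1/\varepsilon)+O(1).$$
Now apply (5.2) to a white pair with the same interval $[a,b]$. Its function $\omega$ is analytic at the interior point $x_0$, with positive imaginary part and nonzero derivative. Hence
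$$V_0(f_z)=\ln(1/\varepsilon)+O(1),$$
and the ratio tends to $4/3$. With part (ii) and Lemma 3.2, this proves the equivalence in (iii).

Given $c$, choose $p\in(0,1)$ with $cp<1$, and let $H=(1-p)\delta_1+p\delta_t$ with $t>1$. Then
$$\min_{1<u<t}J(u)=\frac{c\,[(1-p)^{1/3}+(pt^2)^{1/3}]^3}{(t-1)^2}.$$
This tends to $\infty$ as $t\downarrow1$ and to $cp<1$ as $t\to\infty$. For some $t$ it equals $1$, and there is a cusp. $\square$

**The opening example.** Here $\sigma=\frac12(\delta_1+\delta_3)$ and $\mu=2/3$, so
$$Z(2+\xi)=\frac83+\frac{\xi^3}{\xi^2-1}.$$
The critical points $\xi=\pm\sqrt3$ give the edges $8/3\pm3\sqrt3/2$, and $\xi=0$ gives a cusp at $8/3$. Put $\zeta=z-8/3$. Then
$$\frac1{\omega(z)-t}=\frac1\zeta+\frac{t-2}{\zeta^2}+O(\zeta^{-3}).$$
So the coefficients of $(\zeta_1\zeta_2)^{-1}$ and $(\zeta_1\zeta_2)^{-2}$ in $\Lambda$ are $1$ and $3/2$. By (5.1), $V(x)=2$ and $V((x-8/3)^2)=12$. Formula (1.5) gives $27/8$ and $729/64$ for the white values. In particular, monotonicity cannot be replaced by convexity in Theorem 1.1(i).

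**PROOF OF THEOREM 1.3.** By (5.1), $V(x^p,x^q)$ is $2pq$ times the coefficient of $z_1^{-p}z_2^{-q}$ in $\Lambda$. So the covariances of polynomials determine $\Lambda$, and conversely. As $z_2\to\infty$,
$$z_2\,\Lambda(z_1,z_2)\to z_1-\mu-\omega(z_1).$$
Thus $\Lambda$ determines $\omega$ up to an additive constant, and it is unchanged by adding a constant to $\omega$.

The expression under the logarithm in (1.2) is $Z'(\omega(z))=1/\omega'(z)$. So the means of polynomials determine the expansion of $(\log\omega')'$ at infinity, and conversely. Since $\omega'(\infty)=1$, they too determine exactly $\omega$ up to an additive constant.

Each of (i) and (ii) is therefore equivalent to $\omega^*=\omega-\gamma$ for some real $\gamma$, that is, to $Z^*(w)=Z(w+\gamma)$. By uniqueness of Stieltjes transforms, this means that $\sigma^*$ is the image of $\sigma$ under $t\mapsto t-\gamma$, and that $\mu^*=\mu+\gamma$. The first condition says that $H$ is carried by $(\gamma,\infty)$ and that $c^*H^*$ is as in (iii). In particular $\gamma\ne0$, because the pairs are distinct. Given the first condition,
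$$\mu^*-\mu=c\int\Big(\frac{t^2}{t-\gamma}-t\Big)dH(t)=\gamma\,c\int\frac t{t-\gamma}\,dH(t),$$
so the second condition is (1.6). This proves the equivalence.

The left-hand side of (1.6) is strictly increasing in $\gamma$. It tends to $0$ as $\gamma\to-\infty$ and equals $c$ at $\gamma=0$. So there is at most one partner, and there is none if $c=1$. If $c>1$, there is a root $\gamma<0$. If $c<1$ and $H$ has finite support, the left-hand side tends to $\infty$ as $\gamma$ increases to the smallest atom, so there is a root between $0$ and that atom. In both cases $ct^2(t-\gamma)^{-2}dH(t)$ is a finite measure, and its translate defines a partner.

Finally, the limiting densities of two partners are constant multiples of $\Im\omega/|\omega|^2$ and $\Im\omega/|\omega-\gamma|^2$. If they are proportional, then $|w|/|w-\gamma|$ is constant on $\Gamma$. So $\Gamma$ lies on a geodesic, and by Lemma 4.1 the pairs are white. $\square$
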